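# Depth lower bounds for bounded-width equivariant algorithms for monotone linear and semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel functions and step size rules are designed to shorten the sequence of inner iterations that follows a barrier update. We prove unconditional limits on this, with no assumption on search directions or trajectories. An algorithm may read all the data, apply arbitrary functions tuned to the instance, and work with tensors. Each of its operations must respect a symmetry of the problem and involve at most $k$ indices at a time. For monotone linear complementarity problems of size $n$, permutation-equivariant algorithms need $\Omega(n^{1/3}/(k^2\log n)^{4/3})$ parallel rounds in the worst case to halve the gap from an exact center. For semidefinite problems of order $n$, algorithms that are equivariant under sign changes of the basis vectors need $\Omega(\sqrt n/(k^2\log n)^{5/2})$ rounds. For each fixed $k\ge6$ the second bound is sharp up to logarithmic factors. A Newton system costs $O(\log n)$ rounds, so no choice of kernel function and step size gives a polylogarithmic inner iteration bound for halving the gap.

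2020 *Mathematics Subject Classification.* Primary 90C51; Secondary 90C33, 90C22, 68Q17.

*Keywords.* Linear complementarity, Semidefinite complementarity, Kernel function, Interior point methods, Lower bound.

## 1. Introduction

The monotone linear complementarity problem (LCP) and its semidefinite version (SDLCP) contain linear, convex quadratic and semidefinite optimization. From a well-centered point, short-step interior point methods (IPMs) halve the duality gap in $O(\sqrt n)$ iterations [17, 18]. Practical codes need only a few iterations, and much work has sought directions and step sizes that keep this speed in the worst case.

Kernel functions are one such attempt. Peng et al. [20] in 2002 and Bai et al. [3] in 2004 obtained $O(\sqrt n\log n)$ inner iterations per large update. In 2024, Benhadid and Merahi [4] took a convex combination of a logarithmic barrier and a power barrier. They used its weight to lengthen the default step, and tested the method on triangular positive semidefinite matrices.

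Other attempts change the method more deeply. In 2014, Lee and Sidford [19] reweighted the central path by means of leverage scores. In 2025, Vladu [23] obtained $O(n^{1/3})$ iterations per update for symmetric M-matrices. In 2026, Jiang et al. [16] performed a whole update with one matrix inversion, followed by a long sequence of random coordinate steps.

The classical lower bounds each fix a part of the method. In 1996, Todd and Ye [22] proved that a class of long-step primal-dual methods needs $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The bounds of Deza et al. [10] and Allamigeon et al. [1, 2] concern trajectories that stay in a neighborhood of the central path. These results leave room for a better direction, computed in some new way from the data.

Our aim is to bound the cost of one update for all directions at once, subject only to a symmetry requirement and a bound $k$ on the number of indices in an operation (Definitions 2.1 and 2.2). For $k=n^{o(1)}$, which allows superpolynomial work in each round, we obtain the following worst-case results.

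- For LCP, permutation-equivariant algorithms need $n^{1/3-o(1)}$ rounds to halve the gap. This holds for triangular positive semidefinite matrices, and also for self-dual linear optimization (Theorem 6.1).
- For SDLCP and self-dual semidefinite optimization, sign-equivariant algorithms need $n^{1/2-o(1)}$ rounds. For $k\ge6$ the exponent $1/2$ of the short-step method is therefore optimal in this class, which permits pivoting and random sampling of entries (Theorem 6.2).

We know of no earlier lower bound for a single update that allows tensor operations of arbitrary fixed order on the data.

The proof borrows from finite model theory. Definition 2.1 is a numerical form of the Weisfeiler–Leman algorithm, close to the tensor language of [13]. A link between IPMs and message passing appears in [21]. Parity equations with local symmetries go back to Cai et al. [7] and Gurevich and Shelah [15]. The closest earlier work consists of the depth lower bounds for logics and symmetric circuits in [6, 9, 14]. Our use of a forbidden range of sizes follows [5], and the count in Lemma 4.2 is related to the even covers of [11].

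Those depth bounds do not directly concern a barrier update. The usual linear relaxation of a parity gate can double an error, so a long chain of gates calls for exponentially high accuracy. The new ingredient here is a chain that loses very little in each layer and still hides its solution. Interactive proofs use codes for a similar purpose [12].

Section 2 defines the two models. Section 3 constructs the problems, and Section 4 chooses their wiring. Section 5 bounds the progress of one round. The main theorems are in Section 6, and Section 7 discusses their scope.

We write $[n]=\{1,\dots,n\}$. The space $\mathbb E$ is either $\mathbb R^n$ (the *vector case*) or the space $\mathbb S^n$ of symmetric matrices (the *matrix case*), with the standard or trace inner product and its norm. Accordingly, $x\succeq0$ means nonnegative or positive semidefinite, and $e$ is the all-one vector or the identity matrix. The identity map is $I$, the adjoint of $N$ is $N^*$, and $f\otimes g$ is the map $z\mapsto\langle g,z\rangle f$.

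## 2. Preliminaries

Let $M:\mathbb E\to\mathbb E$ be linear and monotone, that is, $\langle z,Mz\rangle\ge0$ for all $z$. The problem is to solve

$$s=Mx+b,\qquad x\succeq0,\quad s\succeq0,\qquad \langle x,s\rangle=0. \tag{1}$$

If $M^*=-M$, this is the self-dual optimization problem $\min\{\langle b,x\rangle: x\succeq0,\ Mx+b\succeq0\}$.

We call (1) *centered* if $b=e-Me$. Then $x=s=e$ is the $\mu$-center for $\mu=1$, and its gap is $n$. A pair $(x,s)$ *halves the gap* if

$$x,s\succeq0,\qquad \|s-Mx-b\|\le\tfrac1{100},\qquad \langle x,s\rangle\le\tfrac n2. \tag{2}$$

Neither centrality nor exact feasibility is required.

**Definition 2.1 (vector case).** An array of order $j$ is a real function on $[n]^j$. A *permutation-equivariant algorithm of width $k\ge3$* starts from the arrays $M$, $b$ and $I$. In one round it forms any finite number of arrays of orders $j\le k$, each by a rule

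$$A(i_1,\dots,i_j)=\Gamma\,\{\!\{\varphi(A_1(\mathbf i_1),\dots,A_J(\mathbf i_J)):\ (i_{j+1},\dots,i_k)\in[n]^{k-j}\}\!\}. \tag{3}$$

Here $A_1,\dots,A_J$ were available before the round, and each $\mathbf i_l$ is a list of symbols from $i_1,\dots,i_k$. The function $\varphi$ is arbitrary, and $\Gamma$ is any function of a multiset, such as the sum or the minimum. The output consists of two arrays $x,s$ of order one.

**Definition 2.2 (matrix case).** A *sign-equivariant algorithm of width $k\ge4$* stores real numbers, each with a *signature* $T\subseteq[n]$. It starts from the entries $M_{ij,i'j'}$ and $b_{ij}$, and it outputs entries $x_{ij}$ and $s_{ij}$. The signature of such an entry is the set of indices occurring in it an odd number of times.

In one round it forms any finite number of values $\varphi(\zeta_1,\dots,\zeta_J)$ from earlier values. If these have signatures $T_1,\dots,T_J$ and the result has signature $T$, we require $|T\cup T_1\cup\dots\cup T_J|\le k$ and

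$$\varphi(\varepsilon(T_1)\zeta_1,\dots,\varepsilon(T_J)\zeta_J)=\varepsilon(T)\,\varphi(\zeta_1,\dots,\zeta_J) \tag{4}$$

for all $\varepsilon\in\{\pm1\}^n$, where $\varepsilon(T)=\prod_{i\in T}\varepsilon_i$.

Condition (4) says that each operation commutes with changing the signs of the basis vectors of $\mathbb R^n$.

In both models the *depth* is the number of rounds. The operations may be chosen with full knowledge of the instance and its solutions. Hence every scalar parameter is free, whether it comes from a formula, an exact line search or a random choice. Definition 2.2 also allows any adaptive or random choice of pivots and entries.

**Lemma 2.3.** *Let $k\ge3$ in the vector case and $k\ge6$ in the matrix case. Each of the following takes $O(\log n)$ rounds:*

- *linear combinations, products, transposes, inverses and pseudo-inverses of available $n\times n$ matrices or maps on $\mathbb E$, and application of such a map;*
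- *spectral functions of symmetric matrices;*
- *in the vector case, entrywise functions and passage between vectors and diagonals.*

*Proof.* A product takes at most two rounds. It involves three indices for $n\times n$ matrices and six for maps on $\mathbb S^n$. Doubling gives all powers up to the exponent $n^2$ in $O(\log n)$ rounds. An inverse, or a spectral function of a symmetric matrix, is a linear combination of these powers. For the inverse, the coefficients can be computed from their traces [8]. Finally $A^+=(A^*A)^+A^*$, and the other operations take one round. □

For a kernel function $\psi$ and $v=\sqrt{xs/\mu}$, an inner iteration of the generic algorithm in [3, 4] solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\,\psi'(v) \tag{5}$$

and takes a step of some size $\alpha$. By Lemma 2.3 it costs $O(\log n)$ rounds, whatever $\psi$ and $\alpha$ are. The same holds for its semidefinite analogue [20], for a corrector step, and for an evaluation of leverage scores.

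## 3. The New Problems and Their Properties

Let $m=2^d\ge32$ and put

$$L=\frac m{32},\qquad K=\Big\lfloor\frac{n}{m(m-1)/2+2mL}\Big\rfloor,\qquad n_0=\frac{Km(m-1)}2.$$

Assume $K\ge48$. Then

$$K\ge\lfloor n/m^2\rfloor,\qquad \frac{n_0}{n}\ge\frac K{K+1}\cdot\frac{8(m-1)}{9m-8}\ge\frac67. \tag{6}$$

We divide $[n]$ into $n_0$ *source* indices, $L$ *layers* numbered $1,\dots,L$, and some leftover indices. A layer consists of $K$ *cells*. A cell $a$ has $2m$ indices $(a,g)$, where $g$ runs through $G=\mathbb F_2^d\times\mathbb F_2$. Let $e_0$ and $e_t$ be the parts of $e$ on the source and on layer $t$.

Each cell $a$ has *ports* $p$, with associated elements $\chi_p\in\mathbb E$. A port has a *type* $h=(y,\sigma)\in G$ with $y\ne0$. It is an *output* if $\sigma=0$ and an *input* if $\sigma=1$.

- In the vector case there is one port of each type $h$. The vector $\chi_p$ has entry $(-1)^{h\cdot g}$ at $(a,g)$ and vanishes outside $a$.
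- In the matrix case the ports of type $h$ are the unordered pairs $\{(a,g),(a,g+h)\}$. For $p=\{i,j\}$, the matrix $\chi_p$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

In each case the $\chi_p$ have equal norms and are orthogonal to one another, to $e$ and to $e_0$. Let $u_t$ be the sum of $\chi_p$ over the outputs of layer $t$, and $w_t$ the sum over its inputs. Put $u_0=-2e_0$. All these elements have squared norm $2Km(m-1)=4n_0$.

A *wiring* consists, for each $1\le t<L$, of a bijection from the outputs of layer $t$ to the inputs of layer $t+1$. A matched pair $(p,p')$ is a *wire*. For $\gamma\in[0,1]$ define

$$N=\frac{w_1\otimes u_0}{4n_0}+\sum_{(p,p')}\frac{\chi_{p'}\otimes\chi_p}{\|\chi_p\|^2},\qquad M=N-N^*+\gamma(I+N+N^*). \tag{7}$$

Since $Ne=-w_1/2$ and $N^*e=0$, the centered problem has

$$b=e-Me=(1-\gamma)e+\tfrac{1+\gamma}2\,w_1. \tag{8}$$

Two values of $\gamma$ are of particular interest. For both, the data are rationals of $O(\log n)$ bits each.

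a) If $\gamma=0$, then $M$ is skew-symmetric.

b) If $\gamma=1$, then $M=I+2N$. In the vector case this is upper triangular with unit diagonal, once the layers are listed in decreasing order before the source.

**Lemma 3.1.** *The map $M$ is monotone and $\|M\|\le3$. Moreover,*

$$M^*(u_t-w_{t+1})=-(u_t+w_{t+1}),\qquad 0\le t<L, \tag{9}$$

$$\pm w_t\preceq u_t+2e_t,\qquad 1\le t\le L. \tag{10}$$

*Proof.* We have $N=\sum_j f_j\otimes g_j$, where the $f_j$ and $g_j$ together are orthonormal. Thus $\|N\|\le1$, and Bessel's inequality gives $2|\langle z,Nz\rangle|\le\|z\|^2$. This proves the first two claims.

Next, $Nu_t=w_{t+1}$, $N^*w_{t+1}=u_t$ and $Nw_{t+1}=N^*u_t=0$, which gives (9).

In the vector case, the entry of $u_t$ at an index $(a,(y,\sigma))$ of layer $t$ is $m-1$ if $y=0$ and $-1$ otherwise. The entry of $w_t$ is $(-1)^\sigma$ times this number.

In the matrix case, consider one cell. There $u_t$ and $w_t$ are the Kronecker products of the adjacency matrix of the complete graph on $m$ vertices with the $2\times2$ identity and exchange matrices. They commute, $u_t$ has eigenvalues $m-1$ and $-1$, and the corresponding eigenvalues of $w_t$ differ at most in sign.

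In both cases (10) follows from $|\lambda|\le\lambda+2$ for $\lambda\ge-1$. □

The next lemma shows that a pair halving the gap must be correlated with every $u_t$.

**Lemma 3.2.** *If $(x,s)$ satisfies* (2)*, then*

$$\langle u_j,x+s\rangle>\tfrac1{50}\langle e,x+s\rangle,\qquad j=1,\dots,L. \tag{11}$$

*Proof.* Put $\rho=s-Mx-b$, $z=x+s$, $P=\langle e,z\rangle$ and $\omega_t=\langle u_t,z-2e\rangle$. Then $\omega_0=4n_0-2\langle e_0,z\rangle$, and $\omega_t=\langle u_t,z\rangle$ for $t\ge1$.

Take the inner product of $s-e=M(x-e)+\rho$ with $u_t-w_{t+1}$. By (9), (10) and $x,s\succeq0$,

$$\begin{aligned}\omega_t&=\langle w_{t+1},s-x\rangle+\langle u_t-w_{t+1},\rho\rangle\\ &\le\omega_{t+1}+2\langle e_{t+1},z\rangle+\langle u_t-w_{t+1},\rho\rangle.\end{aligned}$$

Sum over $0\le t<j$. By orthogonality, $\|\sum_t(u_t-w_{t+1})\|\le\sqrt{8Ln_0}\le n_0$. Therefore

$$4n_0\le\omega_j+2P+n_0/100.$$

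If (11) fails for $j$, this gives $P\ge3.99\,n_0/2.02\ge1.68\,n$, by (6).

Monotonicity gives $\langle x-e,s-e-\rho\rangle\ge0$. Since $\|x-e\|\le P+n$, we obtain

$$\langle x,s\rangle\ge P-n-\frac{P+n}{100}\ge0.65\,n,$$

contrary to (2). □

## 4. Eligibility of the Wiring

Fix the width $k$, and put $\ell=4k\lceil\log_2n\rceil$ and $\Lambda=k\ell$. In Sections 4 and 5 we assume

$$m\ge2^{14}\Lambda,\qquad K\ge\begin{cases}2^{25}\Lambda m&\text{in the vector case,}\\ 2^{51}\Lambda^3&\text{in the matrix case.}\end{cases} \tag{12}$$

In the vector case a *site* is a cell, and $H=G$. In the matrix case a site is an index, and $H=\mathbb F_2$; the source and leftover indices count as sites of layer $0$.

A port $p$ defines an $H$-valued function $\partial p$ on the sites. In the vector case it equals the type of $p$ at the cell of $p$ and vanishes elsewhere. In the matrix case it is the indicator of the pair $p$. The *boundary* of a set $F$ of wires is

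$$\partial F=\sum_{(p,p')\in F}(\partial p+\partial p').$$

A wire *touches* the sites in the supports of $\partial p$ and $\partial p'$. Two wires are adjacent if they touch a common site. Distinct connected components of $F$ thus have boundaries with disjoint supports.

We call a wiring *eligible* if no connected set $F$ satisfies

$$\ell<|F|\le2\Lambda,\qquad |\operatorname{supp}\partial F|\le k. \tag{13}$$

Both existence proofs below end with the estimate

$$\sum_{r>\ell}3r\,n^{k+1}2^{-r}=3(\ell+2)\,n^{k+1}2^{-\ell}<1, \tag{14}$$

which holds because $n^{k+1}\le2^{\ell/2}$ and $\ell\ge16$.

**Lemma 4.1.** *In the vector case there is an eligible wiring in which every wire joins ports of types $(y,0)$ and $(y,1)$ with the same label $y$.*

*Proof.* For each $t<L$ and $y\ne0$, join the $K$ outputs with label $y$ to the $K$ inputs with label $y$ by an independent, uniformly random bijection.

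Suppose a connected set $F$ satisfies (13), has $r$ wires and touches $c$ cells. At a touched cell outside $\operatorname{supp}\partial F$, the types of the ports used by $F$ are distinct, nonzero and have sum zero. There are therefore at least three of them. Hence $3c-2k\le2r$. As $r\ge8k$, we have $r-c\ge r/4$.

We count candidates for $F$ with their wires and cells numbered, so that each is counted $r!\,c!$ times.

- There are at most $c^{2r}$ directed incidence patterns.
- The layer of one cell determines the layers of all, so the cells can be placed in at most $LK^c$ ways.
- The support of the boundary can be chosen in at most $2^c$ ways.
- Fix a spanning tree. The labels of the other $r-c+1$ wires and the $y$-parts of the boundary determine the labels on the tree. This gives at most $m^{r-c+1+k}$ labelings.

A candidate is present with probability at most $(K-r)^{-r}\le(2/K)^r$. Also

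$$\frac{c^{2r}}{r!\,c!}\le c^{r-c}\exp(2c)\le8^rc^{r-c}.$$

The expected number of such sets is thus at most

$$Lm^{k+1}\,32^r\,(cm/K)^{r-c}\le n^{k+1}2^{-r},$$

since $cm/K\le2^{-24}$. Sum over $c\le r$ and $r>\ell$, and apply (14). □

In the matrix case, call distinct indices $i,j$ *linked* if some connected set of at most $\ell$ wires has the indicator of $\{i,j\}$ as its boundary.

**Lemma 4.2.** *In the matrix case there is an eligible wiring in which each index is linked to at most $4\ell$ others.*

*Proof.* The ports used by a set $F$ of $r$ wires form a simple graph with $2r$ edges on the touched indices. We call it the *port graph*. Its vertices of odd degree form $\operatorname{supp}\partial F$. Call $F$ *dense* if $F$ is connected and its port graph has at most $2r+k$ vertices and at most $2r/3+k$ components.

We first find a wiring with no dense set of size $\ell<r\le2\Lambda$. Choose the bijections independently and uniformly. Consider dense sets with $r$ wires and $c$ vertices, and note that $c\le3r\le6\Lambda\le m$.

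With wires and vertices numbered, there are at most $c^{4r}$ incidence patterns. To place a pattern, choose the layer of one vertex, a cell for each component of the port graph, and a position in its cell for each vertex. This gives at most $LK^{2r/3+k}(2m)^c$ placements. Each is present with probability at most

$$(Km(m-1)-r)^{-r}\le\big(2/(Km^2)\big)^r.$$

Moreover $c^{4r}/(r!\,c!)\le c^{3r-c}\exp(2c)\le2^{9r}c^{3r-c}$. The expected number of these dense sets is therefore at most

$$LK^k\,(m/c)^{c-2r}\,\big(2^{13}cK^{-1/3}\big)^r\le L(Km)^k2^{-r}\le n^{k+1}2^{-r}.$$

By (14), the desired wiring exists.

This wiring is eligible. Indeed, let $F$ be connected with at most $k$ odd vertices in its port graph. All other vertices have degree at least two, and a component without odd vertices has at least three edges. So $F$ is dense.

Finally fix $i$. Let $j_1,j_2,\dots$ be the indices linked to it, through sets $F_1,F_2,\dots$. We claim that each union $U_q=F_1\cup\dots\cup F_q$ is dense. It is connected, because every $F_q$ touches $i$. In the port graph of $F_q$ the two odd vertices lie in one component, and all other components contain cycles. Hence every component of the port graph of $U_q$ that avoids $i$ has at least three edges.

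It remains to count vertices. The set $F_1$ touches at most $2|F_1|+1$ indices. Suppose $F_q$ adds $r'>0$ wires and $c'$ indices to $U_{q-1}$. Every new index except possibly $j_q$ is touched by at least two new wires. By connectedness, some new wire touches an old index. Thus $4r'\ge(2c'-1)+1$, that is, $c'\le2r'$. So $U_q$ touches at most $2|U_q|+1$ indices, which proves the claim.

The sizes $|U_q|$ start at most at $\ell$, grow by at most $\ell$ at a time, and avoid $(\ell,2\Lambda]$. They never exceed $\ell$, so there are at most $4\ell$ indices $j_q$. □

From now on the wiring is that of Lemma 4.1 or Lemma 4.2.

## 5. Analysis of the Algorithms

### 5.1. Local symmetries

Call a set of wires *short* if each of its components has at most $\ell$ wires. For a set $S$ of at most $k$ sites, define

$$E(S)=\{\partial F:\ F\text{ short},\ \operatorname{supp}\partial F\subseteq S\}\subseteq H^S.$$

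For an integer $f\ge1$, let $\Xi_f(S)$ consist of those $\xi\in H^S$ that vanish in the layers numbered at most $f$ and satisfy $\xi\cdot\eta=0$ for all $\eta\in E(S)$. The dot product is over $\mathbb F_2$. Put $D=(k+1)\ell$.

**Lemma 5.1.** *Let $S\subseteq S'$ and $|S'|\le k$.*

(i) *$E(S)$ is a linear subspace of $H^S$.*

(ii) *Every element of $\Xi_f(S')$ restricts to an element of $\Xi_f(S)$.*

(iii) *Every element of $\Xi_{f+D}(S)$ extends to an element of $\Xi_f(S')$.*

*Proof.* (i) Let $F_1,F_2$ be short, with boundaries supported in $S$. Discard their components with zero boundary. Each remaining component touches $S$, so $|F_1|,|F_2|\le k\ell$. Every component of the symmetric difference $F_1\triangle F_2$ then has at most $2\Lambda$ wires and a boundary supported in $S$. By eligibility it has at most $\ell$ wires. Hence $\partial F_1+\partial F_2\in E(S)$.

(ii) This follows from $E(S)\subseteq E(S')$.

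(iii) Let $\xi\in\Xi_{f+D}(S)$. By definition, $E(S')\cap H^S=E(S)$. So there is a linear functional on $H^S+E(S')$ that equals $\xi$ on $H^S$ and vanishes on $E(S')$. Extend it to $H^{S'}$. We obtain $\xi''\in H^{S'}$ that extends $\xi$ and is orthogonal to $E(S')$.

Split the numbers $f+1,\dots,f+D$ into $k+1$ intervals of length $\ell$. One interval contains the layer number of no site of $S'$. Let $\xi'$ be zero below this interval and equal to $\xi''$ above it. Then $\xi'$ still extends $\xi$, and it vanishes in the layers up to $f$.

Consider a component of a short set whose boundary is supported in $S'$. The layers it touches differ by at most $\ell$. Its boundary, which belongs to $E(S')$, therefore lies entirely on one side of the interval. In either case it is orthogonal to $\xi'$. Thus $\xi'\in\Xi_f(S')$. □

### 5.2. Progress during a round

**Lemma 5.2.** *In the vector case, a permutation-equivariant algorithm of width $k$ and depth $R$ cannot halve the gap if $1+RD\le L/2$.*

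*Proof.* For a tuple $\mathbf i$ of at most $k$ indices, let $S(\mathbf i)$ be the set of cells it meets. An element $\xi\in G^{S(\mathbf i)}$ acts on $\mathbf i$ by $(a,g)\mapsto(a,g+\xi_a)$ and fixes the indices outside the cells. Call an array $A$ *$f$-invariant* if $A(\xi\mathbf i)=A(\mathbf i)$ for all $\mathbf i$ and all $\xi\in\Xi_f(S(\mathbf i))$.

The data are $1$-invariant. This is clear for $I$. It holds for $b$ and for the first term of $N$ because layer $1$ is fixed. A wire $(p,p')$ contributes to an entry of $N$ only if the two indices lie in its two cells. The action multiplies that contribution by $(-1)^{\xi\cdot(\partial p+\partial p')}$. This factor is $1$, since a single wire is short.

Suppose all available arrays are $f$-invariant, and let $A$ be given by (3). Fix $\mathbf i=(i_1,\dots,i_j)$ and $\xi\in\Xi_{f+D}(S(\mathbf i))$. Partition the tuples $\mathbf i'=(i_{j+1},\dots,i_k)$ according to the set $S'=S(\mathbf i,\mathbf i')$. For each class, choose an extension $\xi'\in\Xi_f(S')$ by Lemma 5.1(iii).

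The map $\mathbf i'\mapsto\xi'\mathbf i'$ permutes that class. By Lemma 5.1(ii), each argument of $\varphi$ has the same value at $(\xi\mathbf i,\xi'\mathbf i')$ as at $(\mathbf i,\mathbf i')$. The multisets in (3) for $\mathbf i$ and $\xi\mathbf i$ coincide, so $A$ is $(f+D)$-invariant. The earlier arrays are also $(f+D)$-invariant, because $\Xi_{f+D}\subseteq\Xi_f$.

The output is therefore $f$-invariant with $f=1+RD<L$. Let $a$ be a cell of layer $L$. The two ports of a wire have the same label, so the $y$-parts of any boundary sum to zero over all cells. Every element of $E(\{a\})$ thus has $y$-part zero. Consequently $(y,0)\in\Xi_f(\{a\})$ for every $y$.

It follows that the entries of $x$ and $s$ at $(a,(y,\sigma))$ do not depend on $y$. Hence $\langle u_L,x+s\rangle=0$, and Lemma 3.2 excludes (2). □

**Lemma 5.3.** *In the matrix case, a sign-equivariant algorithm of width $k$ and depth $R$ cannot halve the gap if $1+RD\le L/2$.*

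*Proof.* Call a value with signature $T$ *$f$-invariant* if it is zero, or if $\sum_{i\in T}\xi_i=0$ for all $\xi\in\Xi_f(T)$. By (7) and (8), the signature of a nonzero data entry is empty, lies in layer $1$, or is the support of the boundary of one wire. So the data are $1$-invariant.

Suppose $\zeta_1,\dots,\zeta_J$ are $f$-invariant, and let $\zeta=\varphi(\zeta_1,\dots,\zeta_J)$ have signature $T$. Extend any $\xi\in\Xi_{f+D}(T)$ to $\xi'\in\Xi_f(T\cup T_1\cup\dots\cup T_J)$. Put $\varepsilon_i=(-1)^{\xi'_i}$ on this union and $\varepsilon_i=1$ elsewhere. By Lemma 5.1(ii), $\varepsilon(T_l)\zeta_l=\zeta_l$ for every $l$. Then (4) gives $\varepsilon(T)\zeta=\zeta$. Thus $\zeta$ is $(f+D)$-invariant, and the output is $(1+RD)$-invariant.

Assume (2) and put $z=x+s$. Let $i\ne j$ lie in a layer $t>L/2$, with $z_{ij}\ne0$. The indicator of $\{i,j\}$ is orthogonal to $E(\{i,j\})^\perp$. By Lemma 5.1(i) it belongs to $E(\{i,j\})$, so it is the boundary of a short set. Every boundary has support of even size, so it is the boundary of a single component. In other words, $i$ and $j$ are linked.

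Since $z\succeq0$, we have $|z_{ij}|\le(z_{ii}+z_{jj})/2$. Lemma 4.2 now gives

$$\langle u_t,z\rangle\le4\ell\,\langle e_t,z\rangle,\qquad L/2<t\le L.$$

For one of these layers, $\langle e_t,z\rangle\le2\langle e,z\rangle/L$. By (12), $L\ge400\ell$. Hence $\langle u_t,z\rangle\le\langle e,z\rangle/50$, contrary to Lemma 3.2. □

## 6. Iteration Complexity

### 6.1. Depth bounds

**Theorem 6.1.** *There is an absolute constant $C>0$ with the following property. For all $n\ge2$ and $k\ge3$ there is a centered monotone LCP of size $n$ on which every permutation-equivariant algorithm of width $k$ that halves the gap has depth at least*

$$\Big\lfloor\frac{C\,n^{1/3}}{(k^2\log n)^{4/3}}\Big\rfloor.$$

*The matrix can be chosen upper triangular with unit diagonal, or skew-symmetric. In either case $\|M\|\le3$ and each data entry has $O(\log n)$ bits.*

*Proof.* Put $m^*=(n/(2^{25}\Lambda))^{1/3}$, and recall that $\Lambda=\Theta(k^2\log n)$. If $m^*<2^{15}\Lambda$, the stated bound is zero for small enough $C$, and $M=I$ or $M=0$ will do.

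Otherwise let $m$ be the largest power of two not exceeding $m^*$. Then (6) gives (12). Take the problem (7)–(8) with $\gamma=1$ or $\gamma=0$ and the wiring of Lemma 4.1. By Lemma 5.2, halving the gap requires

$$R>\frac{L/2-1}{D}\ge\frac{m}{256\Lambda}\ge\frac{m^*}{512\Lambda}. \tag{15}$$

This is the stated bound. □

**Theorem 6.2.** *There is an absolute constant $C>0$ with the following property. For all $n\ge2$ and $k\ge4$ there is a centered monotone SDLCP of order $n$ on which every sign-equivariant algorithm of width $k$ that halves the gap has depth at least*

$$\Big\lfloor\frac{C\sqrt n}{(k^2\log n)^{5/2}}\Big\rfloor.$$

*One can take $M^*=-M$, with $\|M\|\le3$ and data entries of $O(\log n)$ bits. Conversely, width $6$ and depth $O(\sqrt n\log n)$ suffice for every centered monotone SDLCP.*

*Proof.* Repeat the preceding proof with $m^*=(n/(2^{51}\Lambda^3))^{1/2}$ and $\gamma=0$, using Lemmas 4.2 and 5.3. Inequality (15) gives the lower bound.

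For the upper bound we use the short-step method of Kojima, Shindoh and Hara [18]. Started at a center, it keeps feasibility and halves the gap in $O(\sqrt n)$ iterations. Each iteration solves one nonsingular linear system on $\mathbb S^n$, formed from $M$, $x$ and $s$ by the operations of Lemma 2.3. □

### 6.2. Inner iteration bound

**Corollary 6.3.** *Consider a method that starts from $x=s=e$ and whose iterations each consist of a bounded number of the operations in Lemma 2.3, with arbitrary scalar parameters. In the worst case over centered monotone problems, halving the gap takes*

$$\Omega\Big(\frac{n^{1/3}}{\log^{7/3}n}\Big)\ \text{iterations for LCP},\qquad \Omega\Big(\frac{\sqrt n}{\log^{7/2}n}\Big)\ \text{iterations for SDLCP}.$$

*This applies to the generic kernel algorithm, even if its kernel function, barrier parameter and step size are chosen anew in every iteration with knowledge of the solution.*

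*Proof.* Each iteration takes $O(\log n)$ rounds of width $6$. Apply Theorems 6.1 and 6.2 with $k=6$. □

**Example 6.4.** The kernel of [4] is

$$\psi_\beta(t)=\frac{t^2-1}2-\beta\log t+(1-\beta)\frac{t^{1-q}-1}{q-1},\qquad q>1,\quad 0\le\beta\le1.$$

It satisfies $\psi_\beta(t)\ge(t-1)^2/2$ [4, Lemma 4.2]. Take the threshold $\tau=n$ and the update parameter $\theta=0.95$ used there, and start from $\mu=1$. At the end of the first outer iteration, $\sum_i\psi_\beta(v_i)\le n$. Hence $\|v-e\|^2\le2n$ and

$$x^Ts=\mu\|v\|^2\le0.05\,(1+\sqrt2)^2\,n<n/2.$$

The LCP bound of Corollary 6.3 therefore applies to this one outer iteration, on a triangular matrix, for all $\beta$, $q$ and step sizes.

## 7. Conclusion

For equivariant algorithms of any fixed width, halving the gap requires polynomially many successive rounds in the worst case. New kernels, weights, correctors and tensor computations within these models cannot make the count polylogarithmic. For semidefinite problems and sign-equivariant algorithms of fixed width at least six, the exponent is exactly $1/2$. For LCP and permutation-equivariant algorithms we have placed it between $1/3$ and $1/2$, and we do not determine it.

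Theorem 6.1 does not cover operations that use the numbering of the variables or assign independent random numbers to them. Theorem 6.2 does not cover operations such as a dense random change of basis. Some restriction is to be expected in an unconditional result, since the same bounds for all polynomial-size Boolean circuits would separate P from NC. The constants in our proofs make the results asymptotic, and they say nothing about typical instances of practical size.
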